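\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{defin}{Definition}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\rew}{\mathrm{Rew}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\algo}{\texttt{Audit-MMAB}}
\newcommand{\survey}{\texttt{Survey}}

\title{Vanishing Incentives to Deviate in Multi-Player Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
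In stochastic multi-player bandits, players who pull the same arm collide and earn nothing. Boursier and Perchet (2020) designed algorithms from which a selfish player gains at most $\varepsilon=O(\log T)$ by deviating over $T$ rounds.

We show that this total gain can be made to tend to zero, at no first-order cost in regret. Our algorithm works with statistic sensing, for anonymous players who do not know their number. Its regret matches the centralized lower bound for Bernoulli arms, constant included, and it is a stable $\varepsilon_T$-Nash equilibrium for any prescribed $\varepsilon_T=T^{-o(1)}$. An arbitrarily small increase of the regret constant makes $\varepsilon_T$ polynomially small. We also prove that this increase is necessary: for stable equilibria with the centralized constant, the achievable rates are exactly those of the form $T^{-o(1)}$.
\end{abstract}

\section{Introduction}

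A multi-player bandit models $M$ radio devices that share $K$ channels of unknown quality, without a controller. Devices that choose the same channel collide and lose their transmissions. With Bernoulli arms of means $\mu_{(1)}>\dots>\mu_{(K)}$, even a uniformly good \emph{centralized} algorithm has regret at least $(C^*(\mu)-o(1))\log T$ \citep{anantharam}, where
\[
C^*(\mu)=\sum_{k>M}\frac{\mu_{(M)}-\mu_{(k)}}{\kl(\mu_{(k)},\mu_{(M)})}
\]
and $\kl$ is the Bernoulli relative entropy. Obedient players who observe collisions can use them to communicate. They then reach this bound up to a constant factor \citep{sic}, and even exactly \citep{wang}. Weaker feedback is treated by \citet{huang} among others; see \citet{survey} for an overview.

\medskip

\citet{bp} asked that the algorithm also be an $\varepsilon$-Nash equilibrium: no player, even one who knows the means, should raise her cumulative reward by more than $\varepsilon$ by deviating. They obtained $\varepsilon=O(\log T)$ with two algorithms, recalled in Table~\ref{tab}. \citet{xu} later obtained $\varepsilon=O(\log T)$ when colliding players share the reward. To our knowledge, the guarantees of \citet{bp} are still the best available for homogeneous players with zero-reward collisions. They allow a deviator to gain as much as her entire regret, so they give her little reason to take part in the exploration.

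Equilibria between learning algorithms have also been built under stronger monitoring. \citet{brafman} and \citet{ashlagi} obtain them when all actions are observed. \citet{barnea} obtain exact equilibria for collaborative bandits, with a common prior, verifiable messages and no collisions. None of these features is available here.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Sensing & Bound on $\limsup \mE[R_T]/\log T$ & $\varepsilon$\\
\midrule
\texttt{Selfish-Robust MMAB} & statistic & $M\,C^*(\mu)+O(MK^3/\mu_{(K)})$ & $O(\log T)$\\
\texttt{SIC-GT} ($M\ge3$) & full & $O\big(\sum_{k>M}(\mu_{(M)}-\mu_{(k)})^{-1}+MK^2\big)$ & $O(\log T)$\\
\algo{} ($M\ge2$) & either & $C^*(\mu)$ & any $T^{-o(1)}$\\
\bottomrule
\end{tabular}
\caption{The first two rows are Theorems 1, 2 and 6 of \citet{bp}. In every row, $\varepsilon$ bounds the total gain over $T$ rounds.}
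\label{tab}
\end{table}

Section~\ref{sec:model} recalls the model and explains why a vanishing gain is hard to obtain. Section~\ref{sec:algo} presents \algo{} and its guarantees. Section~\ref{sec:lower} proves the matching impossibility result.

\medskip

We thus improve both the regret and the equilibrium bound of \citet{bp}, in the weaker of their two sensing settings. The regret loses its factor $M$ and its initialization term. The gain from deviating drops from $O(\log T)$ to, for instance, $\exp(-(\log T)^{0.99})$. Among stable profiles with this regret, the range of rates we obtain cannot be enlarged.

\section{Problem statement}\label{sec:model}

The model and the notions of robustness are those of \citet{bp}.

\subsection{Model}

There are $K$ arms and $M$ players, with $2\le M\le K$. The qualities $X_k(t)\in[0,1]$ are independent, with law $\nu_k$ and mean $\mu_k$, and they are common to all players. The means are distinct and positive. We call $(M,\nu)$ an \emph{instance}. At round $t\in[T]$, player $j$ pulls $\pi^j(t)$ and receives
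\[
r^j(t)=X_{\pi^j(t)}(t)\big(1-\eta_{\pi^j(t)}(t)\big),
\]
where $\eta_k(t)$ indicates that several players pull $k$. Let $g^j(t)=\mu_{\pi^j(t)}(1-\eta_{\pi^j(t)}(t))$, which has the same expectation as $r^j(t)$. Write $S^*$ for the set of the $M$ best arms and $\bar\mu$ for their average mean. The regret is
\[
R_T=TM\bar\mu-\sum_{t=1}^T\sum_{j=1}^M g^j(t).
\]
We consider two kinds of feedback.
\begin{description}[itemsep=0pt]
\item[Statistic sensing:] player $j$ sees $X_{\pi^j(t)}(t)$ and $r^j(t)$.
\item[Full sensing:] she also sees $\eta_{\pi^j(t)}(t)$.
\end{description}
A round is \emph{blank} for a player if her feedback does not reveal the collision indicator. This happens only with statistic sensing, when her arm has quality $0$. Players know $K$ and $T$. They know neither $M$ nor $\nu$, and they have no identifiers and no shared seed.

\subsection{Selfish players}

Let $\rew^i_T(s)$ be the cumulative reward of player $i$ under the profile $s$. When player $j$ switches to a strategy $s'$, the expected loss of player $i$ is
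\[
D_i=\mE[\rew^i_T(s)]-\mE[\rew^i_T(s',s_{-j})].
\]
The strategy $s'$ is arbitrary and may depend on the instance.

\begin{defin}[\citealt{bp}]
The profile $s$ is an \emph{$\varepsilon$-Nash equilibrium} if $D_j\ge-\varepsilon$ for all $j$ and $s'$. It is \emph{$(\alpha,\varepsilon)$-stable} if, for all $i,j,s'$ and $l\ge0$, the inequality $D_i\ge l$ implies $D_j\ge\alpha l-\varepsilon$.
\end{defin}

The assumption $M\ge2$ cannot be dropped. A lone player who knows the best arm gains her whole regret by deviating.

\subsection{Obstacles to a vanishing gain}

\paragraph{Randomization.} Existing algorithms start with uniform pulls. In each such round, a player gains a constant by pulling the best arm instead. Shortening this phase is therefore not enough. Players have to be almost exactly indifferent between the outcomes of their own coins.

\paragraph{Private samples.} Nobody can check what a player saw while alone on an arm. If these samples determine how long she explores, she can act as if they had ended her exploration early.

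\paragraph{Rare mistakes.} To keep the constant $C^*(\mu)$, coordination may cost only $o(\log T)$. A statistical check of that length typically fails with probability $T^{-o(1)}$. A deviator who turns such a failure into a linear gain earns $T^{1-o(1)}$ in expectation.

\section{Statistic and full sensing settings}\label{sec:algo}

The same algorithm and analysis apply to both kinds of feedback.

\subsection{Description of \algo}

The algorithm has one accuracy parameter $\delta$. A \emph{preparation} stage and a \emph{repair} stage take $O(\log^2T)$ rounds. Players then rotate over the selected arms until round $T$. We give the ideas here and the exact rules in Appendix~\ref{app:descr}.

\subsubsection{Initialization and exploration}

All players first pull the same arms at the same times. They earn nothing, but they see the same samples. These samples determine a candidate set of arms and an exploration quota for every other arm, so no statistic is ever reported.

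Players then count themselves and take ranks. Whenever a player randomizes, she draws a cyclic shift of the arms and follows it for whole cycles. All shifts are worth the same, which makes her indifferent. Ranks are found through scheduled collisions, in the spirit of \citet{wang}.

Each player next tests the candidate set at level $T^{-(1+\delta)/M}$. She explores in place of the $M$-th best arm, as in \citet{wang}. A player whose test fails raises an alarm by pulling at random, and the others soon notice. Silence thus certifies the set at level $T^{-1-\delta}$. Sizing a verification stage from a short pilot sample is the idea behind the double explore-then-commit algorithm of \citet{jin}.

\subsubsection{Inspections and sanctions}

With probability $\mathrm{polylog}(T)/T$, a player secretly probes up to three random places during the preparation. Random inspections already appear in the \texttt{RSD-GT} algorithm of \citet{bp}. Ours catch every useful departure from the rules with probability at least $\mathrm{polylog}(T)/T$, even before ranks exist.

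This deters polylogarithmic gains. Linear gains come from making the others accept a wrong set of arms or a wrong $M$. To deter them, players check their decision on fresh samples \emph{after} committing to it. A mismatch leads to a long and reliable recount, and a player whose commitment proves wrong starts a sanction.

A sanctioning player jumps onto another selected arm with probability $1/\log T$ per round. This costs every player $\Omega(T/\log T)$, and it is too rare to make the vacated arm worth taking. Unlike a collective punishment, it needs no agreement between the honest players.

\subsection{Theoretical results}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app}.

\begin{thm}\label{thm:main}
Consider statistic or full sensing. Fix an instance and
\[
0\le\alpha<\alpha_0:=\min\Big(\frac1{M-1},\ \frac{\mu_{(M)}}{\mu_{(1)}}\Big).
\]
There are $c,C,\delta_0,T_0>0$, depending only on the instance and $\alpha$, such that the following holds for all $T\ge T_0$ and $(\log T)^{-1/6}\le\delta\le\delta_0$.
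\begin{enumerate}[itemsep=0pt]
\item If all players run \algo{}, then $\mE[R_T]\le(C^*(\mu)+C\delta)\log T$.
\item This profile is an $\varepsilon$-Nash equilibrium and is $(\alpha,\varepsilon)$-stable, with $\varepsilon=T^{-c\delta^3}$.
\end{enumerate}
\end{thm}

A small fixed $\delta$ gives a polynomially small $\varepsilon$. Letting $\delta$ tend to zero gives the centralized constant, with a tuning that does not depend on the instance. Call a family of profiles $(s_T)$ \emph{efficient} if $\limsup_T\mE[R_T]/\log T\le C^*(\mu)$ on every instance.

\begin{cor}\label{cor}
Let $\varepsilon_T\in(0,1]$ satisfy $\log(1/\varepsilon_T)=o(\log T)$, and set
\[
\delta=\max\bigg((\log T)^{-1/6},\ \Big(\frac{\log(1/\varepsilon_T)}{\log T}\Big)^{1/4}\bigg).
\]
Then \algo{} is efficient. For every instance, every $\alpha\in[0,\alpha_0)$ and all large $T$, it is an $\varepsilon_T$-Nash equilibrium and is $(\alpha,\varepsilon_T)$-stable.
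\end{cor}

\begin{proof}
We have $\delta\to0$. Once $\delta\le c$, it follows that $c\delta^3\log T\ge\delta^4\log T\ge\log(1/\varepsilon_T)$.
\end{proof}

These guarantees are asymptotic, and the threshold $T_0$ given by our proof is very large. We also do not improve the stability ratio, which is $\mu_{(M)}/\mu_{(1)}$ for \texttt{Selfish-Robust MMAB}.

\section{On faster rates}\label{sec:lower}

The condition on $\varepsilon_T$ in Corollary~\ref{cor} is necessary, even if players know $M$ and have ranks from the start.

\begin{thm}\label{thm:lower}
Consider statistic or full sensing, fix $2\le M<K$, and let $(s_T)$ be efficient on the instances with these $M$ and $K$. For every $\kappa>0$ there is an instance with the following property. For every $\alpha>0$ and all large $T$, if $s_T$ is an $\varepsilon$-Nash equilibrium and is $(\alpha,\varepsilon)$-stable, then $\varepsilon\ge T^{-\kappa}$.
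\end{thm}

In a stable equilibrium, the private samples of one player can barely affect the regret. We show that efficiency forces them to affect it.

\begin{proof}
Write $\ell=\log T$. It suffices to treat $\kappa=3b$ with $0<b<1/(8M)$.

\emph{Two instances.} Fix Bernoulli arms with distinct means $\mu_1,\dots,\mu_{M-1}\in(3/4,1)$, $\mu_M=1/2$ and $\mu_{M+2},\dots,\mu_K\in(0,1/4)$. The remaining arm $k=M+1$ takes values in $\{\Delta,1\}$, so it is never blank. Its mean is $1/2-\Delta$ under $\nu$ and $1/2+\Delta^2$ under $\nu'$. Primes refer to $\nu'$, which is the instance of the theorem.

Let $d=\mathrm{KL}(\nu_k,\nu'_k)$. As $\Delta\to0$, we have $d\sim2\Delta^2$ and $C^*(\mu)\sim1/(2\Delta)$. Fix $\Delta<1/4$ so small that
\begin{equation}\label{eq:Delta}
dC^*(\mu)/\Delta<1+b\qquad\text{and}\qquad dC^*(\mu)<b/32 .
\end{equation}

Generate arm $k$ from independent i.i.d.\ sequences $Y^0,\dots,Y^M$ of length $T$. The next entry of $Y^i$ is used when player $i$ is alone on $k$, and the next entry of $Y^0$ when several players pull $k$. Let $N^i$ be the number of entries of $Y^i$ used, and $N=\sum_{i=0}^MN^i$. Set
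\[
\Lambda^i_m=\sum_{h\le m}\log\frac{\nu_k(Y^i_h)}{\nu'_k(Y^i_h)},\qquad \Lambda=\sum_{i=0}^M\Lambda^i_{N^i}.
\]
For any event $E$ determined by the history of play, $\mP'(E)=\mE[e^{-\Lambda}\one_E]$.

\emph{Consequence of stability.} Fix a player $j$ and a sequence $y$. Consider the deviation in which $j$ follows her strategy but pretends that her $m$-th solo pull of $k$ returned $y_m$. Nobody else sees these values. The actions therefore have the law of the honest run conditioned on $Y^j=y$. Let $D_i(y)$ be the resulting losses under $\nu'$. Then $\mE'[D_j(Y^j)]=0$.

The two robustness assumptions give $D_j(y)+\varepsilon\ge\alpha\max(D_i(y),0)$ for all $i$. Hence $\mE'[\max(D_i(Y^j),0)]\le\varepsilon/\alpha$. Moreover $\mE'[R_T\mid Y^j]-\mE'[R_T]=\sum_iD_i(Y^j)$. Every event $F$ determined by $Y^j$ thus satisfies
\begin{equation}\label{eq:insens}
\mE'[R_T\one_F]-\mE'[R_T]\,\mP'(F)\le M\varepsilon/\alpha .
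\end{equation}

\emph{Consequence of efficiency.} Under $\nu$, a round in which $k$ is pulled costs at least $\Delta$, and a round with a collision costs at least $1/2$. By \eqref{eq:Delta}, for large $T$ we have $\mE[N]\le(1+b)\ell/d$ and $\mE[N^0]\le b\ell/(16d)$. Markov's inequality gives
\[
\mP\Big(N\le\frac{(1+2b)\ell}d,\ N^0\le\frac{\ell}{4d}\Big)\ge\frac b{1+2b}-\frac b4\ge\frac b3 .
\]
By Kolmogorov's maximal inequality, with $\mP$-probability $1-o(1)$,
\begin{equation}\label{eq:typical}
|\Lambda^i_m-md|\le\ell^{2/3}\qquad\text{for all $i$ and all $m\le2\ell/d$.}
\end{equation}
If also $N\le2\ell/d$, the event $H=\{\Lambda\le Nd+(M+1)\ell^{2/3}\}$ holds.

Under $\nu'$, we have $R_T\ge\Delta^2(T-N)$ and $\mE'[R_T]=O(\ell)$. Therefore
\[
\mP\big(H\cap\{N\le\ell/(2d)\}\big)\le T^{1/2+o(1)}\,\mP'\big(N\le\ell/(2d)\big)\le T^{-1/2+o(1)} .
\]
So with $\mP$-probability at least $b/4$, \eqref{eq:typical} holds, $N\le(1+2b)\ell/d$ and $N-N^0\ge\ell/(4d)$.

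Put $m=\lfloor\ell/(4Md)\rfloor$. By pigeonhole there is a player $j$ such that the events
\[
F=\{\Lambda^j_m\ge md-\ell^{2/3}\},\qquad E=F\cap H\cap\{N^j\ge m,\ N\le(1+2b)\ell/d\}
\]
satisfy $\mP(E)\ge b/(4M)$. The event $E$ is determined by the history, so $\mP'(E)\ge T^{-1-2b-o(1)}$. It follows that $\mE'[R_T\one_F]\ge T^{-2b-o(1)}$. On the other hand $\mE'[e^{\Lambda^j_m}]=1$, so $\mP'(F)\le T^{-1/(4M)+o(1)}$. Since $2b<1/(4M)$, inequality \eqref{eq:insens} gives $\varepsilon\ge T^{-2b-o(1)}\ge T^{-3b}$ for large $T$.
\end{proof}

With full sensing, arm $k$ can be taken Bernoulli in this proof, so efficiency on Bernoulli instances suffices.

\section{Conclusion}

Anonymous selfish players can learn at the centralized rate while the total value of deviating tends to zero. For $2\le M<K$, Corollary~\ref{cor} and Theorem~\ref{thm:lower} determine how fast. Efficient stable $\varepsilon_T$-equilibria, valid on every instance for large $T$, exist if and only if $\varepsilon_T\ge T^{-o(1)}$.

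Our lower bound uses stability, and the best rate for Nash equilibria alone remains open. Our algorithm uses the fact that players on one arm sense the same quality. Independent sensing, coalitions and subgame perfection are not covered.

\appendix
\section{Supplementary material for Section~\ref{sec:algo}}\label{app}

We specify \algo{}, set up the analysis, and then prove the two points of Theorem~\ref{thm:main}.

\subsection{Complete description of \algo}\label{app:descr}

Let $\ell=\log T$. Let $n$ and $L$ be the least multiples of $K!$ that are at least $\delta\ell$ and $\ell^2$ respectively. Set
\[
p=\ell^{14}/T,\qquad q=1/\ell .
\]
Ties are broken by index. We take $T$ large enough that $p\le1/2$ and that preparation and repair fit in $T/2$ rounds.

\paragraph{Lanes and rotation.} A player is in \emph{lane} $u\in[K]$ at round $t$ if she pulls the arm congruent to $u+t$ modulo $K$. A \emph{plan} is a pair $(\hM,S)$, where $S=\{k_0<\dots<k_{\hM-1}\}$ is a set of arms. A player with this plan and rank $z\in[\hM]$ \emph{rotates} by pulling $k_{(z+t)\bmod\hM}$.

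\paragraph{The \survey{} estimator.} Given a set of rounds, a player computes for each arm $k$ the number $A_k$ of her pulls, the sum $B_k$ of the qualities she saw, and the sum $F_k$ of her rewards. She outputs the $m\in\{2,\dots,K\}$ for which $(1-1/K)^{m-1}$ is closest to $\frac1K\sum_kF_k/B_k$, together with the $m$ arms of largest $B_k/A_k$. Here $0/0=0$. This is a fixed-length variant of the estimator of \citet{bp}, which builds on \citet{rosenski}.

\paragraph{Census.} A census has $n$ blocks of $K$ rounds. For each block, a player draws a uniform \emph{label} $u\in[K]$ and stays in lane $u$. At the end she applies \survey{} to the $n$ rounds that open the blocks.

\paragraph{Meeting.} A meeting has $K^2$ \emph{slots} of $n$ rounds, indexed by $(a,a')\in[K]^2$ and starting with $(1,1)$. In slot $(a,a')$, a player with label $u$ uses lane $a'$ if $u=a$, and lane $u$ otherwise. She then forms
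\[
U=\{u\}\cup\{a\ne u:\text{ she saw a collision in slot }(a,u)\}.
\]
She \emph{succeeds} if she saw no collision in the first slot and $|U|=\hM$. If some slot was entirely blank for her, she becomes alarmed.

\paragraph{Preparation.} The preparation is divided into \emph{segments} with deterministic endpoints. Each census block is a segment, Phase 3 has $n$ segments, and each remaining phase is one segment. Observations affect a player's state only at the end of a segment. A player who becomes \emph{alarmed} stays so. She drops the instructions below and pulls independent uniform arms for the rest of the preparation.

\begin{enumerate}[itemsep=2pt]
\item \emph{Common sampling.} Stay in lane $K$ for $Kn+(T\bmod K!)$ rounds. Let $\tmu_k$ be the average of the first $n$ values of arm $k$ in this lane.

\item \emph{First census.} Let $\hM$ be the number it outputs. Let $S$ consist of the $\hM$ arms of largest $\tmu_k$, and let $k^\circ$ be the last of them in this order. The plan is $(\hM,S)$. Set $\theta=\tmu_{k^\circ}-2\delta$ and, for $k\notin S$,
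\[
x_k=\tmu_k+2\delta,\qquad N_k=\bigg\lceil\frac{(1+\delta)\ell}{\hM\,\kl(x_k,\theta)}\bigg\rceil .
\]
Become alarmed if some $x_k\ge\theta$, or if $\sum_{k\notin S}N_k>L/(2K)$.

\item \emph{Ranking.} Each segment has $K^2n$ rounds. A player with a rank rotates. A player without one draws a uniform label $u$ and plays a meeting. If she succeeds, her rank is the position of $u$ in $U$. Become alarmed if no rank is obtained by the end of the phase.

\item \emph{Roll call.} Play a meeting with the rank as label. Become alarmed unless it succeeds.

\item \emph{Test.} Rotate for $L$ rounds, but spend the first $\sum_{k\notin S}N_k$ turns of $k^\circ$ on the arms outside $S$, in increasing order, with $N_k$ turns on arm $k$. Each arm of $S$ is still pulled at least $L/(2K)$ times. The test is passed if the average quality seen in this phase is at most $x_k$ on every $k\notin S$ and at least $\theta+\delta/2$ on every arm of $S$. Otherwise become alarmed.

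\item \emph{First watch.} Rotate for $L$ rounds, and become alarmed if a collision is seen. A player who is not alarmed after this phase is \emph{committed}.

\item \emph{Second census.} Become alarmed unless its output equals the plan. A player who is not alarmed after this phase is \emph{confirmed}.

\item \emph{Second watch.} Rotate for $L$ rounds, and become alarmed if a collision is seen.
\end{enumerate}
The preparation ends at a round $t_0=O(\ell^2)$, and $K!$ divides $T-t_0$.

\paragraph{Inspection.} A \emph{word} is the sequence of arms prescribed to a label or a rank in one segment. A segment is \emph{drawn} for a player if she draws a label for it, and \emph{fixed} otherwise.

Each player is independently an \emph{inspector} with probability $p$. An inspector chooses a uniform segment, and three independent uniform rounds in it. Unless she is already alarmed when this segment starts, she pulls a fresh uniform arm at each chosen round. These pulls are her \emph{probes}. She becomes alarmed at the end of the segment.

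A set of words \emph{explains} her observations if, in each non-blank round of the segment, she saw a collision exactly when a word of the set uses the arm she pulled. An inspector who has probed becomes an \emph{accuser} in two cases:
\begin{itemize}[itemsep=0pt]
\item the segment is drawn, and no subset of the $K$ labelled words explains her observations;
\item the segment is fixed, and the set of words of the other $\hM-1$ ranks does not explain them. In Phase 1, this set is the single word given by lane $K$.
\end{itemize}

\paragraph{Repair.} For $L$ rounds, alarmed players pull independent uniform arms and the others rotate. Each unconfirmed player applies \survey{} to these rounds and adopts its output as her plan. If she was committed and her plan changes, she becomes an accuser.

For $L$ more rounds, confirmed players rotate, whether alarmed or not. Unconfirmed players take new ranks by Musical Chairs \citep{rosenski}. In each round, such a player pulls the arm of a uniform rank in $[\hM]$. At her first positive reward she keeps that rank and rotates. If this never happens, she ends with rank $1$.

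\paragraph{Exploitation.} Everyone rotates until round $T$ and ignores all observations. Independently in each round, with probability $q$, an accuser pulls instead a uniform arm among the other $\hM-1$ arms of $S$.

\subsection{Preliminary lemmas}

Players who follow \algo{} are \emph{honest}. This subsection covers both the case where everyone is honest and the case where one player $j$ uses an arbitrary strategy.

The constants $c,C>0$ may change from line to line. They depend on the instance and $\alpha$, but not on $T$, $\delta$ or the deviation. We take $T$ large, and $\delta_0$ equal to one twelfth of the least gap between two means. A quantity is \emph{small} if its absolute value is at most $T^{-c\delta^3}$. Since $\delta^3\ell\ge\sqrt\ell$, a small quantity stays small when multiplied by a constant or a fixed power of $\ell$. Both $p$ and $e^{-cn}$ are small.

We use the bounds of \citet{hoeffding}. If $\bar X$ is the average of $N$ i.i.d.\ variables in $[0,1]$ with mean $\mu$, then for $0\le x<\mu$,
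\[
\mP(\bar X\le x)\le e^{-N\kl(x,\mu)}\le e^{-2N(\mu-x)^2},
\]
and symmetrically for the upper tail.

\begin{lemm}\label{lem:survey}
Suppose that in each of $N$ given rounds, conditionally on the past, the honest players pull independent uniform arms. Conditionally on the history before the first of these rounds, \survey{} returns $(M,S^*)$ to every honest player with probability at least $1-Ce^{-cN}$.
\end{lemm}

\begin{proof}
Fix an honest player. Let $j$ be the deviator, or any other player if there is none. Let $f_k$ be the fraction of these rounds in which $j$ pulls $k$, so that $\sum_kf_k=1$. In each round, condition on the past and on the pull of $j$. For any fixed $\xi>0$, the Azuma--Hoeffding inequality shows that with probability $1-Ce^{-cN}$, for every $k$, the quantities $KA_k/N$, $KB_k/N$ and $KF_k/N$ are within $\xi$ of
\[
1,\qquad\mu_k,\qquad\mu_k(1-1/K)^{M-2}(1-f_k).
\]
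Then $B_k/A_k$ is within $O(\xi)$ of $\mu_k$, and $\frac1K\sum_kF_k/B_k$ is within $O(\xi)$ of $(1-1/K)^{M-1}$. A sufficiently small $\xi$, depending on the instance, gives the result.
\end{proof}

The lemma always applies to both censuses. Indeed, the first pull of a block is uniform whether it comes from a label, an alarm or a probe.

\subsubsection{The script}

Give each honest player a fresh uniform label for every census block and every segment of Phase 3, whether she uses it or not. The label of the deviator in such a segment is \emph{defined} as the lane of her first pull in it.

The \emph{script} is the preparation that would be played with these labels, with no alarm and no inspection, and with the following decisions. Everyone has plan $(M,S^*)$ and the corresponding quotas. The meetings of Phase 3 end with the first one whose $M$ labels are distinct, and the order of these labels gives the ranks. If there is no such meeting, or if $|\tmu_k-\mu_k|>\delta$ for some $k$, the script \emph{stops} after Phase 3.

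A segment is \emph{normal} if the script has not stopped before it and, when it begins, every honest player is unalarmed and has the same plan, quotas and rank (or none yet) as in the script.

A pull of $j$ that differs from the script is \emph{hidden} if at least two honest players are scripted on that arm, and the round lies neither in a census block nor in the first slot of a meeting. Any other pull that differs from the script is \emph{exposed}. Let $\cE$ be the event that an exposed pull occurs. It is empty when everyone is honest.

Let $V_i$ be the value of $\sum_{t\le t_0}g^i(t)$ in the script, with $V_i=0$ if the script stops. Let $\cG$ be the intersection of the following events.
\begin{enumerate}[label=(G\arabic*),itemsep=0pt,leftmargin=3em]
\item No honest player is an inspector.
\item $|\tmu_k-\mu_k|\le\delta$ for all $k$.
\item Some segment of Phase 3 has distinct labels.
\item In every slot of Phases 3 and 4, every lane has a round of positive quality.
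\item In both censuses, \survey{} returns $(M,S^*)$ on the observations of every honest player.
\item For every rank, the qualities along its scripted word in Phase 5 pass the test.
\end{enumerate}

\begin{lemm}\label{lem:good}
The probability $\mP(\cG^c)$ is small. On $\cG$, every segment that is not preceded by an exposed pull is normal. On $\cG\setminus\cE$, the honest players end the preparation unalarmed, with plan $(M,S^*)$ and distinct ranks, and
\[
\sum_{t\le t_0}g^j(t)\le V_j,\qquad\sum_{t\le t_0}g^i(t)\ge V_i\quad\text{for honest }i.
\]
Equality holds when everyone is honest.
\end{lemm}

\begin{proof}
Event (G1) fails with probability at most $Mp$, and (G2) with probability at most $2Ke^{-2n\delta^2}$. In each segment of Phase 3, the labels are distinct with conditional probability at least $K^{-M}$. Each quality is positive with probability at least $\mu_{(K)}$. Together with Lemma~\ref{lem:survey}, this shows that (G3), (G4) and (G5) fail with probability at most $Cne^{-cn}$.

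Under (G2) and with $\hM=M$, we have $S=S^*$ and $k^\circ$ is the $M$-th best arm. For $k\notin S^*$,
\begin{equation}\label{eq:quota}
\mu_k+\delta\le x_k\le\mu_k+3\delta<\mu_{(M)}-3\delta\le\theta\le\mu_{(M)}-\delta .
\end{equation}
Hence $c\ell\le N_k\le C\ell$, and Phase 2 raises no alarm. Given (G2) and (G3), Hoeffding's bound shows that (G6) fails with probability at most $Ce^{-c\delta^2\ell}$. All these probabilities are small.

Now work on $\cG$ and consider a normal segment without an exposed pull. A hidden pull earns nothing and creates no new collision for an honest player. This gives the reward inequalities within the segment. It remains to check that the honest decisions agree with the script.

Hidden pulls can only occur in meetings. Every other segment is played as scripted, and its decisions are correct by (G2), (G5), (G6) and the absence of collisions in a rotation. In a meeting, the first slot is played as scripted, and no slot is entirely blank by (G4). There are two cases.
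\begin{itemize}[itemsep=0pt]
\item The labels are not distinct. An honest player who shares her label sees a collision in the first slot, and fails. For any other honest player, $U$ contains only labels in use. So $|U|<M$ and she fails too.
\item The labels are distinct. A hidden pull can only occur in a slot $(a,a')$ where $a$ and $a'$ are two honest labels. No honest player is then in the lane that $j$ leaves. The honest observations are thus those of the script, and every honest player succeeds with $U$ equal to the set of all labels.
\end{itemize}
By (G3), ranks are obtained in time. Induction over the segments concludes the proof.
\end{proof}

The next lemma says that the labels chosen by the deviator have no value.

\begin{lemm}\label{lem:value}
There is a number $\bar V$, the same for every deviation and for honest play, such that $\mE[V_i]=\bar V$ for all $i$. Moreover $M(t_0\bar\mu-\bar V)\le(C^*(\mu)+C\delta)\ell$.
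\end{lemm}

\begin{proof}
Phase 1 pays nothing. A player alone in a lane for $K$ consecutive rounds earns $\sum_k\mu_k$, whatever the lane. The slots of a meeting range over all of $[K]^2$, so renaming the labels only permutes them. The scripted reward of a player in a block or a meeting therefore depends only on which labels are equal. In all remaining segments, every rank earns the same amount, because $M$ divides the length and the quotas are common.

Thus $V_i$ is a function of $\tmu$ and of the equality patterns of the labels, and this function is symmetric in the players. Given the past and the first pull of $j$ in a segment, the honest labels are independent and uniform. So are their differences with the label of $j$, modulo $K$. Hence the patterns are independent of each other and of $\tmu$, and each has the law of the pattern of $M$ independent uniform labels. This proves the first claim.

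Phases 1, 2, 4 and 7 last at most $Cn$ rounds. Phase 3 has at most $K^M$ scripted meetings in expectation, and rotation has no regret. The script stops with small probability, which contributes at most $1$. By \eqref{eq:quota},
\[
M(t_0\bar\mu-\bar V)\le Cn+1+\sum_{k\notin S^*}(\mu_{(M)}-\mu_k)\bigg(M+\frac{(1+\delta)\ell}{\kl(\mu_k+3\delta,\mu_{(M)}-3\delta)}\bigg).
\]
We conclude with $1\le n\le2\delta\ell$ and the smoothness of $\kl$ on $(0,1)^2$.
\end{proof}

\subsubsection{The repair stage}

Define three events:
\begin{itemize}[itemsep=0pt]
\item $\cW$: some honest player commits with a plan other than $(M,S^*)$;
\item $\cA$: some honest player is an accuser when exploitation starts;
\item $\cR$: when exploitation starts, the honest players all have plan $(M,S^*)$ and distinct ranks.
\end{itemize}

\begin{lemm}\label{lem:repair}
We have $\mP(\cR^c)\le Ce^{-cn}\,\mP(\cA)+CT^{-3}$. Moreover, the probability that $\cW$ fails and an honest player becomes an accuser during the repair is at most $T^{-3}$.
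\end{lemm}

\begin{proof}
Let $\cZ\subseteq\cW$ be the event that an honest player is confirmed with a wrong plan. The event $\cW$ is determined before the second census, and $\cZ$ requires this census to err. Lemma~\ref{lem:survey} gives
\begin{equation}\label{eq:escape}
\mP(\cZ)\le Ce^{-cn}\,\mP(\cW).
\end{equation}
The following three statements hold outside an event of probability $Ce^{-cL}\le T^{-3}$.

(a) \emph{Every unconfirmed honest player obtains $(M,S^*)$ in the repair.} If such a player exists, she pulls uniformly during the second watch. In each of its rounds, any other honest player sees a collision with conditional probability at least $\mu_{(K)}/K$. So all honest players are alarmed by round $t_0$, except with probability $Ce^{-cL}$. Lemma~\ref{lem:survey} then applies to the next $L$ rounds.

(b) \emph{Confirmed honest players with the same plan have distinct ranks.} Otherwise two of them collided throughout the first watch, and all its rounds were blank for them.

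(c) \emph{Outside $\cZ$, the event $\cR$ holds.} By (a), all honest players have plan $(M,S^*)$ during Musical Chairs. In each round, the $M-1$ opponents of a player leave an arm of $S^*$ free. She thus gets a rank with conditional probability at least $\mu_{(K)}/M$. She cannot get a rank that another honest player holds or takes in that round, as they would collide. With (b), all ranks are distinct.

By (a), an accusation during the repair requires $\cW$, which is the second claim. Also by (a), on $\cW\setminus\cZ$ a wrongly committed player changes her plan and accuses. Hence $\mP(\cW)\le\mP(\cA)+\mP(\cZ)+T^{-3}$. With \eqref{eq:escape}, this gives $\mP(\cW)\le2\mP(\cA)+2T^{-3}$. Finally $\mP(\cR^c)\le\mP(\cZ)+T^{-3}$ by (c), and we apply \eqref{eq:escape} again.
\end{proof}

\subsection{Regret analysis}

We measure all rewards against the benchmark $B=\bar V+(T-t_0)\bar\mu$.

\begin{lemm}\label{lem:honest}
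If everyone is honest, then $\mE[\rew^i_T]-B$ is small for every $i$.
\end{lemm}

\begin{proof}[Proof of the first point of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:honest}, $\mE[R_T]\le M(t_0\bar\mu-\bar V)+1$. Lemma~\ref{lem:value} gives the bound.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:honest}}

We first show that
\begin{equation}\label{eq:wrong}
\mP(\cW)\le T^{-1-\delta}+2T^{-3}.
\end{equation}
Condition on the history before the test. If someone is already alarmed, she pulls uniformly in the first watch. The same is true of anyone who fails the test or probes during it. In these cases nobody commits, except with probability $Ce^{-cL}\le T^{-3}$.

Suppose that nobody is alarmed before the test. Then everyone played the roll call without probes, had no entirely blank slot, and succeeded. The first slot shows that the ranks are distinct. Each set $U$ is then the set of all $M$ ranks, so every player has $\hM=M$. All players therefore share the same $S$, $\theta$ and quotas.

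Assume $S\ne S^*$, and take $k\notin S$ and $k'\in S$ with $\mu_k>\mu_{k'}$. If $\mu_{k'}\le\theta$, a given player passes with probability at most $e^{-L\delta^2/(4K)}\le T^{-3}$, because $L\delta^2\ge\ell^{5/3}$. Otherwise $\mu_k>\theta>x_k$. The $M$ ranks sample arm $k$ in different rounds, so they all pass with probability at most
\[
e^{-MN_k\kl(x_k,\mu_k)}\le e^{-MN_k\kl(x_k,\theta)}\le T^{-1-\delta}.
\]
This proves \eqref{eq:wrong}.

Next consider accusations by inspectors. There are two or more inspectors with probability at most $M^2p^2$. If there is exactly one, compare with the run that has the same randomness and no inspector. The two runs agree until her segment begins. If the run without inspectors satisfies $\cG$, this segment is normal by Lemma~\ref{lem:good}. The other players then follow their scripted words throughout it, and these words explain what she sees. With Lemmas~\ref{lem:good} and~\ref{lem:repair}, we get
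\[
\mP(\cA)\le T^{-1-\delta}+3T^{-3}+M^2p^2+Mp\,T^{-c\delta^3}.
\]
So $T\,\mP(\cA)$ is small, and so is $T\,\mP(\cR^c)$ by Lemma~\ref{lem:repair}.

On $\cG$, the sum of $g^i(t)$ over preparation and repair is $V_i+2L\bar\mu$. On $\cR\setminus\cA$, its average over the exploitation stage is $\bar\mu$. Therefore
\[
|\mE[\rew^i_T]-B|\le(t_0+2L)\,\mP(\cG^c)+T\,\mP(\cA)+T\,\mP(\cR^c),
\]
which is small. \qed

\subsection{Selfish robustness of \algo}

Fix a deviator $j$, her strategy, and an honest player $i$. Two more lemmas are needed. The first bounds the probability of an exposed pull by that of an accusation. The second gives the cost of an accusation.

\begin{lemm}\label{lem:catch}
$\mP(\cG\cap\cE)\le C\,t_0^5\,p^{-1}\,\mP(\cA)$.
\end{lemm}

\begin{lemm}\label{lem:sanction}
Consider $T'$ consecutive rounds, with $T'$ a multiple of $M$. Suppose that the honest players have plan $(M,S^*)$ and distinct ranks, and that they follow the exploitation rule with $h\ge0$ accusers. Then, conditionally on the earlier history,
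\[
\mE\Big[\sum_t(\bar\mu-g^j(t))-\alpha\sum_t(\bar\mu-g^i(t))\Big]\ge c\,h\,q\,T'.
\]
\end{lemm}

\begin{proof}[Proof of the second point of Theorem~\ref{thm:main}]
For $a\in\{i,j\}$, let
\[
\Phi_a=\Big(V_a-\sum_{t\le t_0}g^a(t)\Big)+\sum_{t>t_0}(\bar\mu-g^a(t)).
\]
By Lemma~\ref{lem:value}, $\mE[\Phi_a]=B-\mE[\rew^a_T(s',s_{-j})]$. By Lemma~\ref{lem:honest}, $D_a-\mE[\Phi_a]$ is small. We split $\Phi_j-\alpha\Phi_i$ over the three stages.

On $\cG\setminus\cE$, which is determined by round $t_0$, the preparation contributes a nonnegative amount by Lemma~\ref{lem:good}. All honest players then rotate during the repair. So the repair has a nonnegative conditional expectation, by Lemma~\ref{lem:sanction} with $h=0$. Outside $\cG\setminus\cE$, these two stages contribute at least $-2(t_0+2L)\ge-C\ell^2$.

On $\cR$, the exploitation stage has conditional expectation at least $cqT\one_{\cA}$, by Lemma~\ref{lem:sanction}. Outside $\cR$, it contributes at least $-2T$. Hence
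\[
\mE[\Phi_j-\alpha\Phi_i]\ge-C\ell^2\big(\mP(\cG^c)+\mP(\cG\cap\cE)\big)+cqT\,\mP(\cA)-3T\,\mP(\cR^c).
\]
Now apply Lemmas~\ref{lem:repair} and~\ref{lem:catch}, with $t_0^5/p\le CT\ell^{-4}$:
\[
\mE[\Phi_j-\alpha\Phi_i]\ge-C\ell^2\,\mP(\cG^c)-CT^{-2}+T\,\mP(\cA)\Big(\frac c\ell-\frac C{\ell^2}-Ce^{-cn}\Big).
\]
Since $n\ge\ell^{5/6}$, the last bracket is positive for large $T$. The other terms are small, so
\[
D_j\ge\alpha D_i-T^{-c\delta^3}.
\]
The same argument with $\alpha=0$ gives the Nash property. The display gives stability for $i\ne j$, and the case $i=j$ is immediate because $\alpha<1$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:catch}}

Let $\omega$ collect all the randomness except the inspection choices of the honest players. It includes the qualities, the honest labels and the coins of $j$, and it determines a run without inspectors.

Fix $t\le t_0$, and let $t_1$ be the first round of its segment. Let $E_t$ be the set of $\omega$ for which, in that run, the segment is normal and the first exposed pull occurs at round $t$. Denote the arm of this pull by $k$. Let $E'_t\subseteq E_t$ be the event that, in addition, at most one honest player is scripted on $k$ at round $t$. By Lemma~\ref{lem:good},
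\begin{equation}\label{eq:sumE}
\mP(\cG\cap\cE)\le\sum_{t\le t_0}\mP(E_t).
\end{equation}

\paragraph{Step 1: $\mP(E_t)\le K^M\,\mP(E'_t)$.} On $E_t\setminus E'_t$, round $t$ lies in a census block or in the first slot of a meeting of Phase 3. Player $j$ has been in her own lane since $t_1$, and she now enters a lane that holds at least two honest players. In particular $K\ge M\ge3$. Change the labels of all honest players of that lane to a third lane. The observations of $j$ before round $t$ do not change, so the new outcome lies in $E'_t$.

Thus, once everything except the honest labels of this segment is fixed, if some choice of these labels gives $E_t$, then some choice gives $E'_t$. Each choice has probability at least $K^{-M}$, which proves the claim.

\paragraph{Step 2: choice of the probes.} To each $\omega\in E'_t$ we associate an honest player $b$ and at most three probes, given as pairs (round, arm), with the following two properties.
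\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Before round $t$, player $j$ pulls none of these pairs, and her observations are unchanged if $b$ makes these probes.
\item If $b$ is the only inspector, makes these probes, and finds positive qualities at all of them, then she accuses.
\end{enumerate}
The other honest players do not react within a segment. So (i) ensures that $j$ still pulls $k$ at round $t$. When several players qualify as $b$ below, take the one of least index.

\emph{Fixed segment.} Let $b$ be the honest player scripted on $k$ at round $t$, or any honest player if there is none. Her only probe is $(t,k)$. She sees a collision there, although no word of another rank uses this arm. In Phase 1, lane $K$ does not use it either. So she accuses.

\emph{Drawn segment.} Let $u$ be the label of $j$. At most two labelled words use $k$ at round $t$, and word $u$ is not one of them. Assign the \emph{preliminary round} $t_1$ to the first such label, if any, and $t_1+1$ to the second, if any. These rounds precede $t$, because the first pull of $j$ is scripted by definition and two words can only meet after the first slot. They lie in the census block or in the first slot, so $j$ is in lane $u$ during them.

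The probes are the lane of each such label at its preliminary round, and then $(t,k)$. If an honest player is scripted on $k$ at round $t$, let her be $b$. Her label is not $u$. Otherwise, let $b$ be an honest player who is not the sole honest holder of label $u$. Such a player exists unless $M=2$ and the two labels coincide.

With this choice, $j$ notices neither the departure of $b$ nor her arrival, so (i) holds. No player other than $b$ holds a probed label, so $b$ sees no collision at the preliminary probes. A set that explains her observations must then exclude every word that uses $k$ at round $t$. But she sees a collision at $(t,k)$, so (ii) holds.

\emph{Drawn segment, $M=2$ and equal labels.} Let $b$ be the honest player. If all preliminary rounds are blank in lane $u$, her departure is invisible and the same probes work. Otherwise she makes no preliminary probe. She then sees a collision in lane $u$ at a preliminary round, so any explaining set contains word $u$. Her only probe is her own scripted arm at round $t$. Player $j$ has left it, so $b$ sees no collision and accuses.

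\paragraph{Step 3: probability of these probes.} For fixed $t$, Step 2 produces at most $C$ different choices $\chi$ of a player and her probes. Let $E'_{t,\chi}$ be the part of $E'_t$ on which the choice is $\chi$.

Take $\omega\in E'_{t,\chi}$ and change the qualities at the probed pairs. This changes neither the history before $t_1$ nor the labels. By (i), it changes neither the observations of $j$ before round $t$ nor her pulls up to round $t$. So the outcome stays in $E'_{t,\chi}$. This event is therefore independent of those qualities, which are all positive with probability at least $\mu_{(K)}^3$.

Independently of $\omega$, player $b$ is the only honest inspector and makes exactly these probes with probability at least $p(1-p)^Mt_0^{-4}K^{-3}$. By (ii),
\[
\mP(\cA)\ge c\,p\,t_0^{-4}\,\mP(E'_{t,\chi}).
\]
Summing over $\chi$ and $t$, and using Step 1 and \eqref{eq:sumE}, proves the lemma. \qed

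\subsubsection{Proof of Lemma~\ref{lem:sanction}}

Give $j$ the one rank that no honest player holds. In a given round, let $x$ and $y$ be the means of the arms that the rotation assigns to $j$ and $i$. Let $I$ indicate that $j$ pulls an arm assigned to an honest player. Some accuser jumps onto the arm assigned to $j$ with probability
\[
\beta=1-\Big(1-\frac q{M-1}\Big)^h,\qquad\text{and}\qquad(1-q)\frac{hq}{M-1}\le\beta\le q .
\]
Condition on the past and on the pull of $j$. On her own arm she expects $(1-\beta)x$. Outside $S^*$ she expects at most $\mu_{(M+1)}$, which is below $(1-\beta)x$ for large $T$. On the arm of an honest player she expects at most $q$, since its owner must be away. In every case,
\[
x-\mE[g^j(t)]\ge\beta x+(\mu_{(M)}-2q)I .
\]
Player $i$ gets $y$ unless an accuser jumps or $j$ pulls her arm. So
\[
y-\mE[g^i(t)]\le hq\,y+\mu_{(1)}I .
\]
Over the $T'$ rounds, both $x$ and $y$ sum to $T'\bar\mu$. Since $\alpha<\mu_{(M)}/\mu_{(1)}$, the coefficient $\mu_{(M)}-2q-\alpha\mu_{(1)}$ of $I$ is nonnegative for large $T$. The expectation in the lemma is therefore at least
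\[
T'\bar\mu\,hq\Big(\frac{1-q}{M-1}-\alpha\Big)\ge c\,h\,q\,T',
\]
because $\alpha<1/(M-1)$. \qed

\end{document}
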